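# A Dichotomy for Low-Rank Approximation via Adaptive Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which classes of matrices admit relative-error low-rank approximation from a vanishing fraction of their entries. For every hereditary class, that is, every class closed under principal submatrices, the answer is governed by one parameter, which we call the needle dimension. If it is finite at rank $k$, then $n^{2-c}\,\mathrm{poly}(1/\epsilon)$ adaptive queries give a $(1+\epsilon)$-optimal rank-$k$ approximation, for some $c>0$. If it is infinite, then every algorithm that tolerates small rounding errors needs $\Omega(n^2)$ queries at rank $k+2$, whatever its approximation factor. This answers, for hereditary classes, a question of Musco and Woodruff. A quantitative form of the result gives near-linear bounds for several indefinite and asymmetric classes, and classifies all monotone radial kernels on general metric spaces.

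## 1 Introduction

Many learning methods begin by compressing a matrix of pairwise similarities. When each entry requires a sequence alignment, a shortest-path computation or a physical measurement, the main cost is the number of entries inspected. The goal is to read few entries of $A\in\mathbb R^{n\times n}$ and return a matrix $L$ of rank at most $k$ with

$$\|A-L\|_F^2\le(1+\epsilon)\|A-A_k\|_F^2,$$

where $A_k$ is the best rank-$k$ approximation of $A$.

For general matrices this is impossible, because one large entry can be hidden anywhere. Musco and Woodruff [15] showed that it is possible for every positive semidefinite (PSD) matrix. They asked whether this extends to broader classes, and whether some parameter, perhaps a form of diagonal dominance, characterizes when few adaptive queries suffice.

The question matters because many similarities are not PSD. Kernels built from edit or geodesic distances can be indefinite, and travel times in a directed network are not even symmetric. These families do share one property: deleting a data point leaves a matrix of the same kind. We show that under this property alone, a single hidden pair of entries is the only obstruction to subquadratic query complexity.

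### 1.1 Contributions

1. We define the needle dimension of a matrix class. A hereditary class has stable $o(n^2)$-query algorithms at every rank if and only if its needle dimension is finite at every rank.
2. We prove a gap theorem. If $o(n^2)$ queries stably achieve *any* finite approximation factor at every rank, then $O(n^{2-c})$ queries achieve the factor $1+\epsilon$. The constant $c$ must depend on the class.
3. We reduce approximation in Frobenius norm to certifying an entrywise error bound. Certificates of linear size yield $n\,\mathrm{polylog}(n)$ queries.
4. We construct such certificates for sectorial matrices and directed distances. We also show that every monotone radial kernel on general metric spaces has either near-linear or quadratic complexity.

Our bounds concern queries. We do not claim sublinear running time.

## 2 Related Work

Earlier guarantees treat one class at a time. For PSD matrices, Musco and Woodruff [15] use $\tilde O(nk/\epsilon^{2.5})$ queries. Bakshi, Chepurko and Woodruff [2] improve this to a near-optimal $\tilde O(nk/\epsilon)$ and extend it to negative-type distances. For general distance matrices, Bakshi and Woodruff [3] and Indyk et al. [11] obtain additive error $\epsilon\|A\|_F^2$. The former paper also rules out relative error for distances between two different point sets. Our lower bounds use the same hidden-entry argument, and our main contribution is its converse. Matrix completion [4] relies instead on incoherence, which is not a hereditary property.

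Our algorithm samples columns by residual norm, as in Deshpande et al. [7]. Krishnamurthy and Singh [14] test a residual on a few entries before reading a full column, and estimate residual norms from sampled rows. We use both techniques, with certificates taking the place of their incoherence assumption. Grouping entries by magnitude and subsampling each group goes back to Indyk and Woodruff [12]. Our spectral estimate follows the ridge leverage argument of Cohen, Musco and Musco [5], and our initialization follows the analysis of complete pivoting by Cortinovis, Kressner and Massei [6].

Our two definitions have relatives in learning theory. The certificates resemble the specifying sets of Hegedűs [10], and the needle dimension resembles the star number of Hanneke and Yang [9]. Those theories concern binary labels and do not give relative error for unbounded real data.

## 3 Definitions and Preliminaries

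We write $X_{i\cdot}$ and $X_{\cdot j}$ for rows and columns, and $X[S]$ for the principal submatrix on $S$. For a set $\Omega$ of positions, $\|X\|_\Omega=\max_{(i,j)\in\Omega}|X_{ij}|$, and $\|X\|_{\max}$ is the maximum over all positions.

A class $\mathcal C$ of real square matrices is **hereditary** if it contains every principal submatrix of each of its members. For any $n\times n$ matrix $A$, set

$$\tau_k(A)=\|A-A_k\|_F^2,\qquad \eta(A)=\inf_{A'\in\mathcal C\cap\mathbb R^{n\times n}}\|A-A'\|_{\max}.$$

Algorithms know $\mathcal C$ but not $\eta(A)$. They may be randomized and adaptive, and queries are counted in the worst case. Throughout, $k\ge1$ and $0<\epsilon\le1$.

**Definition 1.** An algorithm is **stable** for $\mathcal C$ at rank $k$ if there is a finite function $\alpha(n)$ such that, on every input $A$, its output satisfies $\|A-L\|_F\le\alpha(n)\big(\sqrt{\tau_k(A)}+\eta(A)\big)$ with probability at least $2/3$.

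This requirement is weak, since $\alpha$ may grow arbitrarily fast. It excludes algorithms that depend on information encoded in arbitrarily small perturbations.

**Definition 2.** A pair $\{i,j\}$ with $i\ne j$ is a **$\gamma$-needle** of a matrix $L$ if there is a witness $A\in\mathcal C$ with

$$\max_{(a,b)\notin\{(i,j),(j,i)\}}|A_{ab}-L_{ab}|<\gamma h,\qquad h=\max\{|A_{ij}-L_{ij}|,\,|A_{ji}-L_{ji}|\}.$$

We call $h$ the height. A **$(t,\gamma)$-grid** is a $2t\times2t$ matrix $L$, with its indices split into two sets of size $t$, such that all $t^2$ pairs across the split are $\gamma$-needles. The **needle dimension** $\mathrm{ndim}_k(\mathcal C)$ is the supremum of those $t$ for which $(t,\gamma)$-grids of rank at most $k$ exist for every $\gamma>0$. It is zero if there is no such $t$.

**Definition 3.** Let $d,D\ge1$. The class is **$(k,m,d,D)$-testable** if every $s\times s$ matrix $L$ with $s\le2m$ and rank at most $k$ has a **test set** $\Omega(L)$ of at most $ds$ positions such that

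$$\|A-L\|_{\max}\le D\,\|A-L\|_{\Omega(L)}\qquad\text{for all }A\in\mathcal C\cap\mathbb R^{s\times s}.$$

For PSD matrices and $L=0$, the diagonal is a test set with $D=1$. Testability thus generalizes diagonal dominance by letting the dominating entries depend on the current approximation.

## 4 Approximation in Hereditary Classes

The algorithm maintains a rank-$k$ matrix $L$ with residual $E=A-L$. To *test* a set $S$ of at most $2m$ indices, it reads $\Omega(L[S])$ and records the largest residual entry found. To *scan*, it splits $[n]$ into $\lceil n/m\rceil$ chunks of size at most $m$ and tests the union of every two chunks, equal or not.

A test locates one large entry, whereas progress in Frobenius norm requires columns sampled according to their energy. The subroutine $\mathrm{Columns}$ obtains these by testing random blocks. Whenever a test finds a large entry, it deletes an index of that entry and tests again, which heredity permits. Appendix B specifies the subroutine and its budget.

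**Algorithm 1.**

1. Start with $L=0$ and repeat $k+1$ times:
   - Scan, obtaining an entry $(i,j)$ with $|E_{ij}|=M$. Record $(L,M)$, and leave the loop if $M=0$.
   - Read row $i$ and column $j$, and add $E_{\cdot j}E_{i\cdot}/E_{ij}$ to $L$.
2. Reset $L$ to the recorded matrix with the smallest $M$.
3. Repeat $O(k\log n)$ times:
   - Scan, then run $\mathrm{Columns}(\lambda)$ over a geometric range of $\lambda$. Read the returned columns of $A$.
   - Let $U$ be an orthonormal basis for the span of these columns and those of $L$.
   - Estimate $U^TA$ by a matrix $\hat G$ computed from sampled rows, and set $L=U\hat G_k$.
4. Return $L$.

Our main result is that finite needle dimension suffices for this algorithm to work. All proofs are in the appendices.

**Theorem 1.** *Let $\mathcal C$ be hereditary with $\mathrm{ndim}_k(\mathcal C)<t$. Fix $\gamma\in(0,1)$ for which no $(t,\gamma)$-grid of rank at most $k$ exists, and put*

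$$c=\frac1{1+t+2t^2\ln(1/\gamma)}.$$

*With suitable test sets, Algorithm 1 makes $O(n^{2-c}\epsilon^{-3}\log^8n)$ queries to any $A$ and, with probability at least $0.9$, returns $L$ of rank at most $k$ with*

$$\|A-L\|_F^2\le(1+\epsilon)\tau_k(A)+O(n^3)\,\eta(A)^2.$$

*The implied constants depend only on $k,t,\gamma$.*

For $A\in\mathcal C$ the last term vanishes. The hypothesis involves only matrices of the fixed size $2t$, and asks only that one of $t^2$ pairs be controlled by the remaining entries. We amplify this into polynomially sparse test sets and then apply the following reduction.

**Theorem 2.** *Let $\mathcal C$ be hereditary and $(k,m,d,D)$-testable, with $m\le n$. Algorithm 1 makes*

$$O\!\left(dn\left(\frac nm+D^2\right)\frac{k^2}{\epsilon^3}\log^8n\right)$$

*queries to any $A$ and, with probability at least $0.9$, returns $L$ of rank at most $k$ with*

$$\|A-L\|_F^2\le(1+\epsilon)\tau_k(A)+O(kn^2D^2)\,\eta(A)^2.$$

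When $m=n$ and $d,D$ do not grow with $n$, the number of queries is near-linear.

### 4.1 Lower Bounds

**Theorem 3.** *If $\mathcal C$ is hereditary and $\mathrm{ndim}_k(\mathcal C)=\infty$, then every algorithm that is stable at rank $k+2$ makes at least $\frac23\lfloor n^2/4\rfloor-1$ queries. This holds even if its output may have arbitrary rank.*

Theorems 1 and 3 together give the characterization, after decreasing $c$ to absorb logarithms.

**Corollary 4 (Dichotomy).** *For a hereditary class $\mathcal C$, the following are equivalent.*

1. *$\mathrm{ndim}_k(\mathcal C)$ is finite for every $k$.*
2. *For every $k$, some stable algorithm makes $o(n^2)$ queries.*
3. *For every $k$ there is $c>0$ such that, for every fixed $\epsilon$, some stable algorithm achieves relative error $1+\epsilon$ on $\mathcal C$ with $O(n^{2-c})$ queries.*

The exponent cannot be made uniform over classes.

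**Theorem 5.** *For every $t\ge2$ there is a hereditary class with $\mathrm{ndim}_k\le t$ for all $k$, on which relative-error approximation at rank $4$ requires $\Omega(n^{2-2/(t+1)})$ queries.*

Both modeling assumptions are needed. Without heredity there is no gap: matrices with a single $1$ among $n^2/\log n$ prescribed positions need $\Theta(n^2/\log n)$ queries. For stability, consider matrices that vanish except for $A_{ij}=A_{ji}=1$ and arbitrary positive $A_{ii},A_{jj}$, together with their principal submatrices. This class has infinite needle dimension, yet exact knowledge of the diagonal determines each member.

## 5 Indefinite and Asymmetric Kernels

Fix $\kappa\ge1$ and write $\mathrm{osc}(v)=\max_iv_i-\min_iv_i$. We consider two hereditary classes, neither of which requires symmetry.

- The sectorial matrices $\mathcal S_\kappa$ satisfy $x^TAx\ge0$ and $|x^TAy|\le\kappa\sqrt{x^TAx\cdot y^TAy}$ for all $x,y$.
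- The matrices in $\mathcal D_\kappa$ satisfy $\mathrm{osc}(A_{\cdot j}-A_{\cdot i})\le\kappa(A_{ij}+A_{ji}-A_{ii}-A_{jj})$ for all $i,j$.

PSD matrices lie in $\mathcal S_1$. A matrix with zero diagonal that obeys the directed triangle inequality lies in $\mathcal D_1$, because $-A_{ji}\le A_{lj}-A_{li}\le A_{ij}$. This covers shortest-path distances in strongly connected digraphs and expected hitting times of finite irreducible Markov chains.

**Theorem 6.** *For every $m$:*

1. *$\mathcal S_\kappa$ is $(k,m,d,D)$-testable with $d=2k+1$ and $D=(\kappa+1)(k+1)^2$.*
2. *$\mathcal D_\kappa$ is $(k,m,d,D)$-testable with $d=O((1+8k\kappa)^k)$ and $D=71k\kappa^2$.*

*For fixed $k$ and $\kappa$, both classes therefore admit relative error $1+\epsilon$ with $O(n\epsilon^{-3}\log^8n)$ queries.*

On PSD matrices themselves, the specialized bound of [2] has better dependence on $k$ and $\epsilon$.

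For a monotone $\phi:[0,\infty)\to\mathbb R$, let $\mathcal K_\phi$ consist of the matrices $\big(\phi(\mathrm{dist}(x_i,x_j))\big)_{ij}$, over all metric spaces and all choices of points.

**Corollary 7.** *Suppose that some finite $\kappa$ satisfies*

$$|\phi(x+\delta)-\phi(x)|\le\kappa\,|\phi(\delta)-\phi(0)|\qquad\text{for all }x,\delta\ge0.\tag{1}$$

*Then, at every fixed rank, $\mathcal K_\phi$ admits relative error $1+\epsilon$ with $O(n\epsilon^{-3}\log^8n)$ queries. If there is no such $\kappa$, then at every rank $k\ge4$, any algorithm with a finite approximation factor on $\mathcal K_\phi$ needs $\Omega(n^2)$ queries, whether or not it is stable.*

Thus the Laplacian kernel $e^{-x}$ and the triangular kernel $(1-x)_+$ are easy on every metric space, even where they are indefinite. The Gaussian kernel $e^{-x^2}$, the Cauchy kernel $1/(1+x^2)$ and the powers $x^p$ with $p>1$ are hard in the worst case.

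## 6 Conclusions and Open Problems

For hereditary classes, the needle dimension decides whether stable low-rank approximation is possible with subquadratically many queries. Three questions remain.

1. What determines the exact exponent? Theorem 1 gives $c$ of order $1/(t^2\ln(1/\gamma))$, while Theorem 5 limits it to $O(1/t)$.
2. Can Theorem 2 be improved to depend linearly on $k/\epsilon$?
3. For which classes can the running time also be made subquadratic?

## References

[1] B. Awerbuch and R. Kleinberg. Online linear optimization and adaptive routing. *JCSS*, 2008.

[2] A. Bakshi, N. Chepurko and D. Woodruff. Robust and sample optimal algorithms for PSD low-rank approximation. *FOCS*, 2020.

[3] A. Bakshi and D. Woodruff. Sublinear time low-rank approximation of distance matrices. *NeurIPS*, 2018.

[4] E. Candès and B. Recht. Exact matrix completion via convex optimization. *Found. Comput. Math.*, 2009.

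[5] M. Cohen, C. Musco and C. Musco. Input sparsity time low-rank approximation via ridge leverage score sampling. *SODA*, 2017.

[6] A. Cortinovis, D. Kressner and S. Massei. On maximum volume submatrices and cross approximation for symmetric semidefinite and diagonally dominant matrices. *Linear Algebra Appl.*, 2020.

[7] A. Deshpande, L. Rademacher, S. Vempala and G. Wang. Matrix approximation and projective clustering via volume sampling. *Theory of Computing*, 2006.

[8] P. Erdős and J. Spencer. *Probabilistic Methods in Combinatorics*. 1974.

[9] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 2015.

[10] T. Hegedűs. Generalized teaching dimensions and the query complexity of learning. *COLT*, 1995.

[11] P. Indyk, A. Vakilian, T. Wagner and D. Woodruff. Sample-optimal low-rank approximation of distance matrices. *COLT*, 2019.

[12] P. Indyk and D. Woodruff. Optimal approximations of the frequency moments of data streams. *STOC*, 2005.

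[13] T. Kővári, V. Sós and P. Turán. On a problem of K. Zarankiewicz. *Colloq. Math.*, 1954.

[14] A. Krishnamurthy and A. Singh. Low-rank matrix and tensor completion via adaptive sampling. *NIPS*, 2013.

[15] C. Musco and D. Woodruff. Sublinear time low-rank approximation of positive semidefinite matrices. *FOCS*, 2017.

[16] J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.

[17] L. Danzer and B. Grünbaum. Über zwei Probleme bezüglich konvexer Körper von P. Erdős und von V. L. Klee. *Math. Z.*, 1962.

## A Proof of Theorem 1

We construct test sets and then invoke Theorem 2. The standard facts used in the appendices are stated in Appendix E.

**Lemma 8.** *Under the hypotheses of Theorem 1, for every integer $u\ge1$ the class is $(k,m,d,D)$-testable with*

$$m=u^{t+1},\qquad d=(4t+9)u^t,\qquad D=\gamma^{-1}u^{t^2\ln(1/\gamma)}.$$

*Proof.* Let $L$ be $s\times s$ with $s\le2m$ and rank at most $k$. Put $g=u^t$ and split $[s]$ into $\lceil s/g\rceil$ groups of size at most $g$. Between every two groups we maintain a bipartite graph, initially complete. The set $\Omega$ consists of all positions within a group, together with both orientations of every current edge.

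In one round, choose a maximal family of edge-disjoint copies of $K_{t,t}$ in each graph. For a copy with vertex set $S$, the matrix $L[S]$ is not a $(t,\gamma)$-grid for the split given by the copy. Hence some edge of the copy is not a $\gamma$-needle of $L[S]$. Delete one such edge from each copy. These choices depend only on $L$ and $\mathcal C$.

Let $A\in\mathcal C$ and $E=A-L$. Since $A[S]\in\mathcal C$, both entries of $E$ on a deleted edge have magnitude at most $1/\gamma$ times the largest other entry of $E[S]$. Those other positions lie within a group or on another edge of the same copy, so all of them survive the round. A round therefore decreases $\|E\|_\Omega$ by a factor of at most $1/\gamma$. After $\lceil t^2\ln u\rceil$ rounds, $\|E\|_{\max}\le D\|E\|_\Omega$.

It remains to count positions. The edges outside a maximal family contain no $K_{t,t}$, so by Fact 1 there are at most $Z=(t+1)g^2/u$ of them. A graph with $e>Z$ edges thus loses at least $(e-Z)/t^2$ edges in a round. Consequently $(e-Z)_+$ contracts by the factor $1-1/t^2$, and each final graph has at most $Z+g^2/u$ edges. There are at most $2s^2/g^2$ ordered pairs of distinct groups. Since $s\le2gu$,

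$$|\Omega|\le sg+2(t+2)s^2/u\le(4t+9)gs.\qquad\blacksquare$$

Take $u=\lfloor n^c\rfloor$. Then $m\le n$, $D^2=O(n)$, and

$$dn\left(\frac nm+D^2\right)=O\!\left(\frac{n^2}u+n\,u^{1/c-1}\right)=O(n^{2-c}).$$

Theorem 2 now gives Theorem 1. $\blacksquare$

## B Proof of Theorem 2

We prove the result for $\epsilon\le1/36$, with $1+390\epsilon$ in place of $1+\epsilon$. Rescaling $\epsilon$ gives the statement. We may assume $D^2\le n$ and $k/\epsilon\le n$, since otherwise the query bound permits reading all of $A$. Write

$$\tau=\tau_k(A),\qquad\eta=\eta(A),\qquad\ell=\lceil\log_2n\rceil+2,\qquad\Lambda=100\ell.$$

Let $M(S)$ be the largest magnitude found when testing $S$. If $A'\in\mathcal C$ is within $\eta'$ of $A$, then $A'[S]\in\mathcal C$, so $\|E[S]\|_{\max}\le\eta'+D(M(S)+\eta')$. Hence

$$M(S)\le\|E[S]\|_{\max}\le D\,(M(S)+2\eta).\tag{2}$$

A scan costs at most $8dn^2/m$ queries, and its result $M$ satisfies

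$$M\le\|E\|_{\max}\le D\,(M+2\eta).\tag{3}$$

### B.1 Finding Large Entries

For $R,J\subseteq[n]$ and $\theta>0$, the procedure $\mathrm{Heavy}(R,J,\theta)$ does nothing if $R$ or $J$ is empty. Otherwise it sets $z=\min\{m,|R|,|J|\}$ and splits $R$ and $J$ into $\lceil|R|/z\rceil$ and $\lceil|J|/z\rceil$ chunks of size at most $z$. For each chunk $R'$ of $R$ and each chunk $J'$ of $J$, it proceeds as follows.

1. Set $S=R'\cup J'$.
2. Test $S$. Stop if $S$ is empty or $M(S)<\theta/(2D)$.
3. Let $i$ be the row index of the entry found. Read row $i$ and column $i$ of $A[S]$, delete $i$ from $S$, and return to step 2.

It reports every entry that it has read in $R\times J$ with $|E_{ij}|\ge\theta$.

**Lemma 9.** *If $\theta\ge4D\eta$, every entry of $R\times J$ with $|E_{ij}|\ge\theta$ is reported. If $R$ and $J$ are independent and contain each index with probability $\rho$ and $\pi$ respectively, the expected number of queries is at most*

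$$8dn^2/m+144\,dnD^2\rho\pi\,\|E\|_F^2/\theta^2.$$

*Proof.* When the loop stops with $S$ nonempty, (2) gives $\|E[S]\|_{\max}<\theta$. Thus every entry of magnitude at least $\theta$ has lost an index. It was read when the first of its indices was deleted.

The final tests cost at most $(4|R||J|/z^2)\cdot2dz\le8dn^2/m$ in total. Call an entry *large* if its magnitude is at least $\theta/(2D)$. There are $b\le4D^2\|E\|_F^2/\theta^2$ large entries. Every non-final iteration costs at most $6dz$ queries and removes a large entry from $E[S]$.

Let $X_{PQ}$ count the large entries in $P\times Q$. Decompose $S\times S$ into $R'\times J'$, $J'\times R'$, $R'\times R'$ and $J'\times J'$, and sum over pairs of chunks. The number of non-final iterations is at most

$$X_{RJ}+X_{JR}+\frac{2|J|}zX_{RR}+\frac{2|R|}zX_{JJ}.$$

By independence, $\mathbb EX_{RJ}=\mathbb EX_{JR}=\rho\pi b$, while $\mathbb E[|J|X_{RR}]$ and $\mathbb E[|R|X_{JJ}]$ are each at most $n\rho\pi b$. Since $z\le n$, these iterations cost at most $36dn\rho\pi b$ queries in expectation. $\blacksquare$

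### B.2 Sampling Columns

The procedure $\mathrm{Columns}(\lambda)$ sets $\theta_0=\sqrt\lambda/(2n)$. It considers each threshold $\theta=2^i\theta_0$ with $0\le i<\ell$, and each $a\in\{1,2,4,\dots\}$ with $a\le n$. For each pair $(\theta,a)$, it draws fresh sets $R$ and $J$, including indices independently with probabilities

$$\rho=\min\{1,\Lambda/a\},\qquad\pi=\min\{1,\Lambda^2a\theta^2/\lambda\},$$

and runs $\mathrm{Heavy}(R,J,\theta)$. It returns the columns that contain a reported entry. Define

$$T=\ell^2\Lambda^3k/\epsilon,\qquad B=8\ell^2dn^2/m+144\,dnD^2T,$$

$$\lambda^*=\max\{\epsilon\|E\|_F^2/k,\ 64n^2D^2\eta^2\}.$$

**Lemma 10.** *Let $\lambda\ge\lambda^*$ be positive. In expectation, $\mathrm{Columns}(\lambda)$ returns at most $T$ columns and makes at most $B$ queries. With probability at least $0.9$, every unit vector $x$ orthogonal to the returned columns of $E$ satisfies $\|E^Tx\|^2\le2\lambda$.*

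*Proof.* There are at most $\ell^2$ pairs $(\theta,a)$, and each has

$$\rho\pi\|E\|_F^2/\theta^2\le\Lambda^3\|E\|_F^2/\lambda\le\Lambda^3k/\epsilon.$$

The left side bounds the expected number of reported entries. Together with Lemma 9, this proves both bounds in expectation.

Call column $j$ *significant* if $\|E_{\cdot j}\|^2\ge\lambda/n$. The other columns contribute at most $\lambda$ to $\|E^Tx\|^2$. We assign to each significant column a pair $(\theta,a)$ such that the column has at least $a$ entries of magnitude at least $\theta$, and the corresponding rate satisfies

$$\pi_j\ge\min\{1,\ \Lambda\|E_{\cdot j}\|^2/\lambda\}.\tag{4}$$

The largest threshold is at least $\sqrt\lambda$. If the column has an entry reaching that threshold, use it with $a=1$, so that $\pi_j=1$. Otherwise, note that entries below $\theta_0$ carry at most $\lambda/(4n)\le\|E_{\cdot j}\|^2/4$ of the energy. Some range $[\theta,2\theta)$ therefore contains at least $3\|E_{\cdot j}\|^2/(16\ell\theta^2)$ entries. Round their number down to a power of two $a$. Then $a\theta^2\ge\|E_{\cdot j}\|^2/(11\ell)$, which gives (4).

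The set $R$ drawn for the assigned pair misses all these entries with probability at most $e^{-\Lambda}$. Let $\xi_j$ indicate that $j$ belongs to the set $J$ drawn for that pair. The $\xi_j$ are independent. Since $\theta_0\ge4D\eta$, Lemma 9 shows that, except with probability $ne^{-\Lambda}$, every significant column with $\xi_j=1$ is returned.

With $j$ ranging over significant columns, put

$$\Sigma=\sum_jE_{\cdot j}E_{\cdot j}^T,\qquad W=(\Sigma+\lambda I)^{-1/2},\qquad Y_j=\Big(\frac{\xi_j}{\pi_j}-1\Big)WE_{\cdot j}E_{\cdot j}^TW.$$

If $\pi_j=1$ then $Y_j=0$. Using (4) for the other columns, we get $\|Y_j\|_2\le1/\Lambda$ and $\sum_j\mathbb EY_j^2\preceq W\Sigma W/\Lambda\preceq I/\Lambda$. By Fact 3, $\|\sum_jY_j\|_2\le1/2$ except with probability $2ne^{-3\Lambda/28}$. On that event,

$$\sum_j\frac{\xi_j}{\pi_j}E_{\cdot j}E_{\cdot j}^T\succeq\tfrac12(\Sigma-\lambda I).$$

The left side vanishes on $x$, so $x^T\Sigma x\le\lambda$. The two failure probabilities sum to less than $0.1$. $\blacksquare$

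### B.3 One Round

We now specify step 3 of Algorithm 1. Let $M$ be the result of the scan. If $M>0$, run $\mathrm{Columns}(\lambda)$ independently $\ell$ times for each

$$\lambda=2^i\epsilon M^2/k\le32n^2D^2M^2,\qquad i=0,1,\dots$$

There are $O(\ell)$ such values. Abandon any run that would exceed $10B$ queries or $10T$ columns. The basis $U$ then has $w=O(\ell^7k/\epsilon)$ columns.

If $w=0$, keep $L=0$. Otherwise, draw $r=\lceil w/\epsilon^2\rceil$ rows $i_1,\dots,i_r$ independently with probabilities $p_i=\|U_{i\cdot}\|^2/w$. Read them and set

$$\hat G=U^TL+\frac1r\sum_{q=1}^r\frac{U_{i_q\cdot}^TE_{i_q\cdot}}{p_{i_q}}.$$

A round makes $O(\ell^2B+nw/\epsilon^2)=O\big(dn(n/m+D^2)\,k\epsilon^{-3}\ell^7\big)$ queries.

**Lemma 11.** *The output $L'$ of a round satisfies*

$$\mathbb E\|A-L'\|_F^2\le(1+\epsilon)\tau+18\epsilon\|E\|_F^2+512\,kn^2D^2\eta^2.$$

*Proof.* Let $P=UU^T$ and $\delta=\|(I-P)A\|_2$. The span of $U$ contains the columns of $L$, and hence also the returned columns of $E$. In particular, $\delta=\|(I-P)E\|_2\le\|E\|_F$ always holds. We claim that

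$$\mathbb E\delta^2\le5\epsilon\|E\|_F^2/k+256\,n^2D^2\eta^2.\tag{5}$$

If $M\le2\eta$, then (3) gives $\|E\|_F\le4nD\eta$, which proves (5). If $M>2\eta$, then (3) gives $\epsilon M^2/k\le\lambda^*\le16n^2D^2M^2$. Some $\lambda\in[\lambda^*,2\lambda^*]$ is therefore tried. By Lemma 10 and Markov's inequality, each run at this value finishes and ensures $\delta^2\le4\lambda^*$ with probability at least $0.7$. All $\ell$ runs fail with probability at most $2^{-\ell}\le\epsilon/k$, and (5) follows.

Let $G=U^TA$. Since $A^TA=G^TG+A^T(I-P)A$, Weyl's inequality gives $\sigma_i(G)^2\ge\sigma_i(A)^2-\delta^2$. Hence

$$\|(I-P)A\|_F^2+\|G-G_k\|_F^2=\|A\|_F^2-\sum_{i\le k}\sigma_i(G)^2\le\tau+k\delta^2.$$

Given $U$, the error $N=\hat G-G$ has mean zero and $\mathbb E\|N\|_F^2\le(w/r)\|E\|_F^2\le\epsilon^2\|E\|_F^2$. Optimality of $\hat G_k$ gives $\|G-\hat G_k\|_F\le\|G-G_k\|_F+2\|N\|_F$. Therefore

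$$\|A-L'\|_F^2=\|(I-P)A\|_F^2+\|G-\hat G_k\|_F^2\le(1+\epsilon)(\tau+k\delta^2)+\frac8\epsilon\|N\|_F^2.$$

Take expectations and apply (5). $\blacksquare$

### B.4 Initialization and Conclusion

**Lemma 12.** *The matrix chosen in step 2 has rank at most $k$ and satisfies $\|A-L\|_F^2\le n^{O(k)}(\tau+\eta^2)$.*

*Proof.* Each recorded matrix results from at most $k$ rank-one updates. Let $M_{\min}$ be the smallest recorded value. By (3), the chosen matrix has $\|E\|_F\le nD(M_{\min}+2\eta)$, which suffices if $M_{\min}\le2\eta$.

Otherwise there are $k+1$ nonzero pivots. By (3), each is within a factor $2D$ of the largest entry of its residual. Step 1 is Gaussian elimination, so the submatrix of $A$ on the pivot rows and columns factors as $X\Delta Y$. Here $\Delta$ is the diagonal matrix of pivots, and $X,Y$ are unit triangular with entries of magnitude at most $2D$.

Back substitution bounds the entries of $X^{-1}$ and $Y^{-1}$ by $(1+2D)^k$. Thus

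$$\sqrt\tau\ge\sigma_{k+1}(A)\ge\sigma_{\min}(X\Delta Y)\ge\frac{M_{\min}}{(k+1)^2(1+2D)^{2k}}.$$

The claim follows because $k,D\le n$. $\blacksquare$

Since $18\epsilon\le1/2$, Lemmas 11 and 12 show that after $O(k\log n)$ rounds,

$$\mathbb E\|A-L\|_F^2\le\frac{1+\epsilon}{1-18\epsilon}\,\tau+\epsilon\tau+O(kn^2D^2\eta^2)\le(1+39\epsilon)\tau+O(kn^2D^2\eta^2).$$

The excess $\|A-L\|_F^2-\tau$ is nonnegative, so Markov's inequality gives the error bound with probability $0.9$. Step 1 costs $O(kdn^2/m)$ queries. Adding the cost of the rounds gives the query bound. $\blacksquare$

## C Proofs of Theorems 3 and 5

Both proofs use one counting argument.

**Lemma 13.** *Let $F$ be a set of index pairs. For each $f\in F$, let $A^f$ differ from a common matrix $A^0$ only on the two positions of $f$, with $\|A^f-A^0\|_{\max}=h_f>0$. Suppose that on each $A^f$ an algorithm achieves entrywise error less than $h_f/2$ with probability at least $2/3$. Then it makes at least $\frac23|F|-1$ queries.*

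*Proof.* Suppose it makes at most $q$ queries. Fix its randomness and answer its queries according to $A^0$. They touch at most $q$ pairs, and all inputs $A^f$ with $f$ untouched lead to the same output. That output is correct for at most one of them, because $\|A^f-A^{f'}\|_{\max}=\max\{h_f,h_{f'}\}$ for $f\ne f'$. The success probability for uniformly random $f$ is therefore at most $(q+1)/|F|$. $\blacksquare$

### C.1 Infinite Needle Dimension

Take $\gamma=1/(2\alpha(n))$. Deleting indices from a large enough grid, which heredity allows, gives an $n\times n$ matrix $L$ of rank at most $k$ with $\lfloor n^2/4\rfloor$ pairs that are $\gamma$-needles.

For each such pair $f$, let $A^f$ agree with its witness on the two positions of $f$ and with $L$ elsewhere. Then $\tau_{k+2}(A^f)=0$ and $\eta(A^f)<\gamma h_f$. A stable algorithm thus has error less than $h_f/2$ on $A^f$ with probability at least $2/3$. Lemma 13 proves Theorem 3. $\blacksquare$

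### C.2 Intermediate Exponents

Let $H$ be a graph on the positive integers formed as the disjoint union of the graphs $H_n$ from Fact 2. It contains no $K_{t,t}$. Let $\mathcal C$ consist of the matrices

$$A_{ij}=v_i+v_j+\mathbf 1[\{v_i,v_j\}=e],$$

where the $v_i$ are distinct positive integers and $e$ is an edge of $H$. This class is hereditary. Its members have rank at most $4$, so relative error means exact recovery. Fix the labels $v_i$ to be the vertices of $H_n$ and let $e$ range over its edges. Lemma 13 then gives the query bound.

Suppose that $L$ is a $(t+1,\gamma)$-grid of any rank, with $\gamma=1/10$, witnesses $A^f$ and heights $h_f$. The functional $\Gamma_{ij}(X)=X_{ij}-(X_{ii}+X_{jj})/2$ takes values in $\{0,1\}$ on $\mathcal C$. Take distinct needles $f=\{i,j\}$ and $f'$ with $h_f\ge h_{f'}$, ordering $i,j$ so that $|A^f_{ij}-L_{ij}|=h_f$. Then

$$|\Gamma_{ij}(A^f)-\Gamma_{ij}(A^{f'})|\ge(1-\gamma)h_f-2\gamma h_{f'}\ge0.7\,h_f>0.\tag{6}$$

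Applied to a tallest needle, (6) shows that all heights are less than $2$. The diagonals of all witnesses are then within $0.2$ of the diagonal of $L$, so all witnesses have the same labels.

Now let $f'$ be a shortest needle. By (6), the labels of every other needle form an edge of $H$. Hence $H$ contains $K_{t+1,t+1}$ minus one edge, and therefore $K_{t,t}$, a contradiction. By heredity there are no larger grids for this $\gamma$ either, so $\mathrm{ndim}_k(\mathcal C)\le t$. This proves Theorem 5. $\blacksquare$

## D Proofs of Theorem 6 and Corollary 7

In the first two parts, $L$ has rank at most $k$, $A$ belongs to the class, $E=A-L$ and $\mu=\|E\|_\Omega$.

### D.1 Sectorial Matrices

Apply Fact 4 to the rows of $L$, obtaining a set $I$ of at most $k$ indices. For every $i$ there is a vector $x_i=e_i-\sum_{a\in I}\beta_{ia}e_a$ with $|\beta_{ia}|\le1$ and $x_i^TL=0$. Let $\Omega$ consist of the diagonal and the rows and columns indexed by $I$.

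Then $x_i^TAx_i=x_i^TEx_i\le(k+1)^2\mu$. The sector condition gives

$$|x_i^TEx_j|=|x_i^TAx_j|\le\kappa(k+1)^2\mu.$$

Every term in the expansion of $x_i^TEx_j$, other than $E_{ij}$, involves a position in $\Omega$. There are fewer than $(k+1)^2$ such terms, so $|E_{ij}|\le(\kappa+1)(k+1)^2\mu$. $\blacksquare$

### D.2 The Class $\mathcal D_\kappa$

The argument is a packing bound, similar to the one for antipodal sets [17]. Put $K=\lfloor(1+8k\kappa)^k\rfloor$. If $L$ has at most $K+1$ columns, let $\Omega$ contain every position.

Otherwise, apply Fact 4 to the vectors $L_{l\cdot}-L_{1\cdot}$, and let $I$ contain the selected indices and the index $1$. Every $v$ in the column space of $L$ then satisfies $\mathrm{osc}(v)\le2k\,\mathrm{osc}(v_I)$.

Let $\varrho(i,j)=\mathrm{osc}(L_{\cdot j}-L_{\cdot i})$. Choose $K+1$ distinct indices, called centers, each as far as possible in $\varrho$ from the set of earlier centers. Let $\Omega$ consist of the diagonal and the rows and columns indexed by $I$ or by a center. This gives $d=2(K+k+2)+1$.

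For distinct centers $a,b$, put $v=L_{\cdot b}-L_{\cdot a}$. The definition of $\mathcal D_\kappa$ gives

$$\varrho(a,b)\le2k\big(\mathrm{osc}(A_{\cdot b}-A_{\cdot a})+4\mu\big)\le2k\kappa\,(v_a-v_b+8\mu).$$

If $\varrho(a,b)>32k\kappa\mu$, it follows that $v_a-v_b\ge\mathrm{osc}(v)/(4k\kappa)$.

Consider the column space of $L$ modulo constant vectors, with norm $\mathrm{osc}$. The functionals $y\mapsto y_a-y_1$ lie in its dual unit ball. If all pairs of centers had $\varrho>32k\kappa\mu$, these $K+1$ functionals would be pairwise at least $1/(4k\kappa)$ apart, contradicting Fact 5. Some two centers are therefore within $32k\kappa\mu$ of each other. By the greedy choice, every index $j$ has a center $a$ with $\varrho(a,j)\le32k\kappa\mu$.

The positions $(a,a),(a,j),(j,a),(j,j)$ lie in $\Omega$, so the class condition gives $\mathrm{osc}(A_{\cdot j}-A_{\cdot a})\le\kappa(\varrho(a,j)+4\mu)$. Hence $\mathrm{osc}(E_{\cdot j}-E_{\cdot a})\le68k\kappa^2\mu$. For every $i$,

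$$|E_{ij}|\le\mathrm{osc}(E_{\cdot j}-E_{\cdot a})+|E_{ia}|+|E_{1j}|+|E_{1a}|\le71k\kappa^2\mu.$$

The last assertion of Theorem 6 is Theorem 2 with $m=n$. $\blacksquare$

### D.3 Radial Kernels

Negating $\phi$ if necessary, assume that it is nondecreasing, and put $\psi=\phi-\phi(0)$. Suppose (1) holds, with $\kappa\ge1$. Monotonicity and the triangle inequality give $|A_{lj}-A_{li}|\le\kappa\,\psi(\mathrm{dist}(x_i,x_j))$ for all $l$. Thus $\mathcal K_\phi\subseteq\mathcal D_\kappa$, and Theorem 6 applies.

Suppose (1) fails for every $\kappa$. For any $\kappa$, there are $x\ge0$ and $\delta>0$ with

$$h:=\psi(x+\delta)-\psi(x)>\kappa\,\psi(\delta).$$

We may take $x\ge\delta$. Indeed, if $x<\delta$, then $\psi(2\delta)-\psi(\delta)\ge h-\psi(\delta)>(\kappa-1)\psi(\delta)$, and $\kappa$ is arbitrary.

Split $n$ points into two nearly equal clusters. Set distances to $\delta$ within clusters and $x$ across clusters, except that one cross pair $f$ has distance $x+\delta$. This is a metric. Its kernel matrix $A^f$ differs from a common matrix only on $f$, and by exactly $h$.

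Replacing the within-cluster entries of $A^f$ by $\phi(0)$ leaves a matrix of rank at most $4$. For $k\ge4$, we therefore have $\sqrt{\tau_k(A^f)}\le n\psi(\delta)<nh/\kappa$. Take $\kappa=2n\alpha(n)$. An algorithm with error at most $\alpha(n)\sqrt{\tau_k}$ then has error less than $h/2$, and Lemma 13 applies with $|F|=\lfloor n^2/4\rfloor$. $\blacksquare$

## E A Collection of Standard Results

**Fact 1** [13]. A bipartite graph with at most $g$ vertices on each side and no $K_{t,t}$ has at most $(t-1)^{1/t}g^{2-1/t}+(t-1)g\le(t+1)g^{2-1/t}$ edges.

**Fact 2** [8]. For each fixed $t\ge2$, there are $n$-vertex graphs $H_n$ with no $K_{t,t}$ and $\Omega(n^{2-2/(t+1)})$ edges.

**Fact 3** (matrix Bernstein inequality [16]). Let $Y_j$ be independent, mean-zero, symmetric $n\times n$ matrices with $\|Y_j\|_2\le b$ and $\|\sum_j\mathbb EY_j^2\|_2\le v$. Then, for $y>0$,

$$\Pr\Big[\Big\|\sum_jY_j\Big\|_2\ge y\Big]\le2n\exp\!\left(-\frac{y^2/2}{v+by/3}\right).$$

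**Fact 4** (barycentric spanners [1]). A finite set of vectors spanning an $r$-dimensional space contains $r$ vectors in terms of which every member is a linear combination with coefficients in $[-1,1]$. It suffices to choose $r$ vectors of maximum volume and apply Cramer's rule.

**Fact 5** (volume bound). The unit ball of a normed space of dimension at most $k$ contains at most $(1+2/\beta)^k$ points with pairwise distances at least $\beta$.
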